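# Secant Methods for Separable Convex Optimization Using Only Objective Values at Feasible Points

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of $n$ continuous convex functions, each of one variable, is to be minimized over a known compact convex set of dimension $d$. Kao and Meyer proved convergence of a secant method that evaluates the terms individually. We allow only exact values of the whole sum, and only at feasible points. A method based on secant approximations along feasible rays is shown to converge geometrically. It attains relative accuracy $\varepsilon$ with $O(n^{5/4}\log^7(2n/\varepsilon))$ evaluations. A randomized version does so with probability $1-\beta$ using $O(nd^{1/5}\log^6(2n/(\varepsilon\beta)))$ evaluations. The earlier high-accuracy bounds for this kind of information are quadratic in $d$, which is nearly the best possible without separability. They are improved by a power of $d$ when $n\le d^{9/5-\kappa}$ for a fixed $\kappa>0$ and $1/(\varepsilon\beta)$ is polynomial in $n$. Only evaluations are counted: the auxiliary computation is not polynomial, and the exponents are not claimed to be optimal.

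## 1. Introduction

We study the problem

$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\quad x\in S\equiv C\cap[\ell,u], \tag{1.1}$$

in which $C\subseteq\mathbb R^n$ is closed and convex and each $f_i$ is continuous and convex on the bounded interval $[\ell_i,u_i]$. The dimension of $S$ is denoted by $d$ and is taken to be at least 1. Variables that are constant on $S$ contribute only a constant to $f$, and we suppose that they have been removed. Let $z^{**}$ be the optimal value and let $\omega\equiv\max_S f-z^{**}$. For $0<\varepsilon<1$, an *$\varepsilon$-solution* is a point $x\in S$ with $f(x)\le z^{**}+\varepsilon\omega$.

Theorem 3.3 of [Kao and Meyer (1979)] states that, under these hypotheses, a two-segment secant method generates feasible points whose values decrease to $z^{**}$ and whose accumulation points are optimal. It gives no rate. The method needs no derivatives, but it must evaluate each $f_i$ separately, on a grid chosen without regard to $C$.

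Here the hypotheses on $f$ and $S$ are retained, the available information is reduced, and a geometric rate is proved. The set $S$ is known. An *evaluation* returns the single number $f(x)$ at a chosen point $x\in S$, and nothing else about $f$ can be observed. This is the situation when, for example, the total cost of operating a network can be measured, but only for flows that satisfy the conservation equations. We count evaluations and place no charge on other computation. In particular, the subproblems below are not linear programs, and they involve a finite set whose size is exponential in $d$.

Section 2 reviews what is known. Section 3 develops a deterministic method and a randomized one, and states the main results, Theorems 3.1 and 3.2. Section 4 applies them to a class of objectives that need be neither separable nor differentiable. The last two sections compare evaluation counts and list open questions. All constants implied by $O(\cdot)$ are absolute.

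## 2. Earlier Methods

Most methods that exploit separability have access to the individual terms. Besides the two-segment methods of [Meyer (1979)] and [Kao and Meyer (1979)], these include two algorithms for linear constraints. That of [Hochbaum and Shanthikumar (1990)] is polynomial when the subdeterminants of the constraint matrix are polynomially bounded. That of [Chubanov (2016)] approximates the optimal value in polynomial time without this restriction. For Lipschitz terms, the method of [Dong, et al (2022)] requires only $O(n\log(n/\varepsilon))$ subgradients of individual terms.

If $d=n$, a difference $f(x+te^i)-f(x)$ along the $i$th unit vector is an increment of $f_i$, so that evaluations in our sense give much the same access. Equality constraints generally destroy this reduction. A feasible move may then have to change as many as $n-d+1$ variables at once, and their contributions are observed only in total. The case $d<n$ is therefore the one of interest here.

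The alternative is to treat $f$ as a general convex function of $d$ variables. The deterministic method of [Protasov (1996)] then uses $O(d^2\log(d+1)\log(1/\varepsilon))$ evaluations. The randomized method of [Lee, Sidford, and Vempala (2018)] achieves $d^2$ times logarithmic factors in polynomial time. For Lipschitz functions on a ball there is also the low-accuracy bound $O(d/\varepsilon^2)$ of [Shamir (2017)]. No general method can do much better. At accuracy of order $d^{-1/2}$, it is shown in [Kerger (2026)] for deterministic methods, and in [Zhang, et al (2026)] for randomized methods, that $\Omega(d^2/\log d)$ evaluations are necessary.

We know of no earlier high-accuracy bound below $d^2$ for (1.1) with general $S$ and with the information allowed here.

## 3. Secant Approximation Along Feasible Rays

The main difficulty is that a piecewise-linear model of $f$ with few segments has an appreciable error, and fitting the model to observed totals may magnify that error. We will instead average $f$ along rays that start near the current iterate. The average turns out to lie extremely close to a known linear space whose dimension is nearly linear in $n$. It can therefore be recovered from nearly $n$ rays, and on each ray it can be computed from a secant approximation.

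Several ingredients are borrowed. Averaging along segments toward a center is the one-dimensional kernel idea of [Bubeck, Lee, and Eldan (2017)]. Successive elimination with an approximately linear model follows [Lattimore, Szepesvári, and Weisz (2020)]. Lemmas 3.3 and 3.4 are versions of known results, and are credited below.

Let $p$ be the centroid of $S$ within its affine hull. We use the classical Minkowski–Radon inequality ([Bonnesen and Fenchel (1934)]):

$$p-(x-p)/d\in S\qquad\text{for all }x\in S. \tag{3.1}$$

Let $I_i$ be the interval of values taken by $x_i$ on $S$, and $|I_i|$ its length. The first lemma shows that no bound on $f$ has to be supplied in advance.

**Lemma 3.1:** With at most $6n+1$ evaluations, at points depending only on $S$, one can find a number $V$ such that $\omega\le V\le4n^2\omega$. Moreover, $f$ is on $S$ the sum of an affine function and $\sum_i g_i(x_i)$, where each $g_i$ is continuous and convex and $0\le g_i\le V$ on $I_i$.

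*Proof:* Form a set $T\subseteq S$ of at most $3n$ points as follows. For each $i$, include a minimizer and a maximizer of $x_i$ over $S$. Also include $d$ points $v^1,\dots,v^d$ that maximize the volume of the parallelotope spanned by the vectors $v^k-p$. By Cramer's rule, every $x\in S$ satisfies $x-p=\sum_k\lambda_k(v^k-p)$ with $|\lambda_k|\le1$.

Evaluate $f$ at $p$, and at $y$ and $p-(y-p)/d$ for each $y\in T$. Let $A\le\omega$ be the largest absolute difference between one of these values and $f(p)$, and set $V=4n^2A$.

Since $p_i$ is interior to $I_i$, the function $f_i$ has a subgradient $\gamma_i$ there. Put $g_i(t)=f_i(t)-f_i(p_i)-\gamma_i(t-p_i)\ge0$, so that

$$f(x)-f(p)=\gamma^T(x-p)+\sum_i g_i(x_i).$$

Applying this identity at $y\in T$ and at $p-(y-p)/d$ gives $-dA\le\gamma^T(y-p)\le A$. Hence $\sum_i g_i(y_i)\le(d+1)A$ for $y\in T$. Thus $g_i\le(d+1)A\le V$ at both ends of $I_i$, and by convexity throughout $I_i$. Also $|\gamma^T(x-p)|\le d^2A$ on $S$. It follows that $\omega\le2d^2A+n(d+1)A\le V$. ▲

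The functions $g_i$ are used only in the analysis. If $V=0$, every feasible point is optimal, so we assume $V>0$.

Iteration $j=0,1,\dots$ starts from a point $x^j\in S$ and uses the parameters

$$\eta=2^{-j-4},\qquad w=\frac1{32(j+1)},\qquad L=2j+3\lceil\log_2n\rceil+30,\qquad M=1600\,nL^3. \tag{3.2}$$

Its *center* is $c=(1-\eta)x^j+\eta p$. For $x\in S$ define the convex function

$$h_x(t)=f(c+t(x-c)),\qquad0\le t\le1 .$$

Each value of $h_x$ is an evaluation at a feasible point. Let $\xi$ be the sum of $L$ independent random variables, each uniform on $[0,w/L]$. Given $b\in(0,1]$, put $s=be^{-\xi}$ and define the *ray average*

$$F(x)=\mathbb E\,h_x(s). \tag{3.3}$$

**Lemma 3.2:** There is a linear space $\mathcal L$ of functions on $S$, determined by $S$, $c$ and $j$, that contains the constants, has dimension at most $M/2$, and contains a function $\varphi$ with $|F-\varphi|\le n2^{-L}V$ on $S$.

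*Proof:* By Lemma 3.1, $F$ is an affine function plus $\sum_iF_i(x_i)$, where

$$F_i(x_i)=\mathbb E\,g_i(c_i+s(x_i-c_i)).$$

We approximate each $F_i$ to within $2^{-L}V$.

By (3.1), $p_i$ is at distance at least $|I_i|/(d+1)$ from both ends of $I_i$. Hence $c_i$ is at distance at least $r_i\equiv\eta|I_i|/(d+1)$ from them. Since $g_i$ is convex with values in $[0,V]$, we have $|g_i(c_i+\tau)-g_i(c_i)|\le V|\tau|/r_i$ for $|\tau|\le r_i$. On the middle interval $|x_i-c_i|<2^{-L}r_i$, therefore, $F_i$ is within $2^{-L}V$ of a constant.

To the right of this interval write $x_i=c_i+e^y$; the left side is treated in the same way. The variable $y$ ranges over an interval of length at most $\ln(2^L(d+1)/\eta)\le2L$. Let $\chi(y)=g_i(c_i+be^y)$ for all $y$ up to the right end of this range, and continue $\chi$ as a constant beyond that end. Then $\chi$ is continuous, $0\le\chi\le V$, and $F_i(c_i+e^y)=\mathbb E\chi(y-\xi)$.

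Differentiating an average over an interval of length $w/L$ produces a difference quotient with step $w/L$. Consequently $\mathbb E\chi(y-\xi)$ has a continuous $L$th derivative, equal to $(L/w)^L$ times an $L$th difference of $\chi$. This derivative is at most $(2L/w)^LV$ in absolute value.

Partition the range of $y$ into at most $12L/w\le384L^2$ pieces of length at most $w/6$. On each piece, the Taylor polynomial of degree $L-1$ about the midpoint has error at most

$$\frac{(2L/w)^L(w/12)^L}{L!}\,V\le(e/6)^LV\le2^{-L}V .$$

Let $\mathcal L$ be spanned by the affine functions, the indicators of the $n$ middle intervals, and the functions that equal $(\ln|x_i-c_i|)^k$, $0\le k<L$, on one piece and vanish elsewhere. Its dimension is at most $2n+1+768nL^3\le M/2$. ▲

The next lemma selects the rays. It is a form of the volumetric spanner theorem of [Hazan and Karnin (2016)], proved by an exchange argument as in [Bhaskara, et al (2023)].

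**Lemma 3.3:** For every finite non-empty $X\subseteq S$ there are points $y^1,\dots,y^M\in X$, not necessarily distinct, and coefficients $\alpha_m(x)$ such that, for all $x\in X$ and $\varphi\in\mathcal L$,

$$\varphi(x)=\sum_{m=1}^M\alpha_m(x)\varphi(y^m),\qquad\sum_{m=1}^M\alpha_m(x)^2\le1 .$$

The points and coefficients depend only on $X$ and $\mathcal L$.

*Proof:* See Appendix. ▲

It remains to compute $F(y^m)$. Let $a=be^{-w}$, so that $s$ takes its values in $[a,b]$. For an integer $q\ge1$ put $t_r=a+r(b-a)/q$, $r=0,\dots,q+1$. Given a convex function $h$, let $\hat h$ be its piecewise-linear secant approximation on this grid. For $r=1,\dots,q$ let

$$\delta_r=h(t_{r-1})-2h(t_r)+h(t_{r+1}),\qquad\pi_r=\Pr\{t_{r-1}\le s\le t_r\}.$$

The number $\mathbb E\hat h(s)$ is a known convex combination of the grid values. We bound its error by extending a neighboring secant, which is the device used for error bounds in [Kao and Meyer (1979)].

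**Lemma 3.4:** Suppose that $h$ is convex on $[0,be^w]$ and takes its values there in an interval of length $2H$. Then $0\le\hat h-h\le\delta_r$ on $[t_{r-1},t_r]$, and

$$\sum_{r=1}^q\delta_r\le\frac{4H}q,\qquad\pi_r\le\frac{2L}q,\qquad0\le\mathbb E\hat h(s)-\mathbb Eh(s)\le\frac{8LH}{q^2}.$$

*Proof:* On $[t_{r-1},t_r]$ the function $h$ lies below $\hat h$ and above the extension of the secant through $t_r$ and $t_{r+1}$. These two lines differ by $\delta_r$ at $t_{r-1}$ and agree at $t_r$. This proves the first assertion.

Let $\lambda=b-a$. Since $w\le1/32$, we have $[a-\lambda,b+\lambda]\subseteq[0,be^w]$. By telescoping and convexity,

$$\sum_r\delta_r=[h(t_{q+1})-h(b)]-[h(t_1)-h(a)]\le\frac{h(b+\lambda)-h(b)}q-\frac{h(a)-h(a-\lambda)}q\le\frac{4H}q .$$

The density of $\xi$ is at most $L/w$, so that of $s$ is at most $L/(wa)$. Since $\lambda=a(e^w-1)\le2wa$, we get $\pi_r\le2L/q$. The last assertion follows by bounding $\sum_r\pi_r\delta_r$. ▲

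The error in Lemma 3.4 is proportional to the variation of $f$ on the ray, which may be far larger than the current optimality gap. Each iteration therefore proceeds in stages. A stage discards the trial points whose ray averages are large, and slightly shortens the remaining rays. This halves the bound on the variation for the next stage.

The trial points are defined as follows. The symmetric set $B=(S-p)\cap(p-S)$ is the unit ball of a norm on the subspace parallel to $S$. A *trial set* is a maximal subset of $S$ whose points are at mutual distances greater than $\eta$ in this norm.

**Algorithm 1:**

(a) Compute $V$ as in Lemma 3.1 and set $x^0=p$. For $j=0,1,\dots$ perform steps (b)–(d) with the parameters (3.2) and with $q=\lceil16L^{1/2}M^{1/4}\rceil$.

(b) Form the center $c$, the space $\mathcal L$, and a trial set $X_0$.

(c) For $k=0,\dots,j$ perform the following stage, with $H=2^{-k}V$ and $b=e^{-(2k+1)w}$. Apply Lemma 3.3 to $X_k$. For each $m$ evaluate $h_{y^m}$ at $t_0,\dots,t_{q+1}$, and let $Y_m=\mathbb E\hat h_{y^m}(s)$. Put

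$$\hat F(x)=\sum_m\alpha_m(x)Y_m,\qquad X_{k+1}=\Big\{x\in X_k:\hat F(x)\le\min_{X_k}\hat F+H/4\Big\}.$$

(d) Choose any $x\in X_{j+1}$ and evaluate $f$ at $c+(\mathbb Es)(x-c)$, where $s$ is the variable of the last stage. Take this point as $x^{j+1}$ if its value is less than $f(x^j)$. Otherwise set $x^{j+1}=x^j$.

A *batch* will mean a group of evaluations whose points are all chosen before any of their values is seen.

**Theorem 3.1:** For every problem (1.1), Algorithm 1 evaluates $f$ only at points of $S$. Its iterates are feasible, $f(x^{j+1})<f(x^j)$ whenever $x^{j+1}\ne x^j$, and

$$f(x^j)-z^{**}\le4n^2\,2^{-j}\omega\qquad(j=0,1,\dots). \tag{3.4}$$

In particular, all accumulation points of the iterates are optimal. An $\varepsilon$-solution is reached after

$$O\big(n^{5/4}\log^7(2n/\varepsilon)\big)$$

evaluations, made in $O(\log^2(2n/\varepsilon))$ batches.

*Proof:* See Appendix. ▲

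The exponent arises as follows. Errors of order $q^{-2}$ on $M$ rays can add up to order $\sqrt M\,q^{-2}$ in $\hat F$, so $q$ must be about $M^{1/4}$. The same observation shows that the method does not rely on extreme precision: errors of size $\zeta$ in the grid values change $\hat F$ by at most $\sqrt M\,\zeta$.

Randomization helps in two ways. If the errors on different rays are independent and have mean zero, the factor $\sqrt M$ can be replaced by about $\sqrt d$. In addition, sampling the secant error more often where $\delta_r$ is large reduces $q^{-2}$ to $q^{-5/2}$. The latter rate for adaptive randomized integration of convex functions is due to [Novak and Petras (1994)].

**Algorithm 2** (sampled secant errors):

(a) Given $\beta\in(0,1)$, proceed as in Algorithm 1, but with

$$q=\Big\lceil\big(10240\,L^2\,[(d+1)L+\ln(1/\beta)]\big)^{1/5}\Big\rceil$$

and with each $Y_m$ computed by steps (b) and (c) below.

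(b) Evaluate $h=h_{y^m}$ at $t_0,\dots,t_{q+1}$, and set $N_r=\max\{1,\lceil q^2\delta_r/H\rceil\}$ for $r=1,\dots,q$. If $\sum_rN_r>5q$, let $Y_m=\mathbb E\hat h(s)$.

(c) Otherwise, for each $r$ draw $N_r$ points $s_{r1},s_{r2},\dots$ from the distribution of $s$ conditioned on $[t_{r-1},t_r]$. All draws, on all rays, are independent. Evaluate $h$ at these points and let

$$Y_m=\mathbb E\hat h(s)-\sum_{r=1}^q\frac{\pi_r}{N_r}\sum_{l=1}^{N_r}\big[\hat h(s_{rl})-h(s_{rl})\big]. \tag{3.5}$$

**Theorem 3.2:** For every problem (1.1), Algorithm 2 evaluates $f$ only at points of $S$, its iterates are feasible, and $f(x^{j+1})<f(x^j)$ whenever $x^{j+1}\ne x^j$. With probability at least $1-\beta$, inequality (3.4) holds for all $j$. In that event all accumulation points of the iterates are optimal, and an $\varepsilon$-solution is reached after

$$O\big(n\,d^{1/5}\log^6(2n/(\varepsilon\beta))\big)$$

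evaluations, made in $O(\log^2(2n/\varepsilon))$ batches.

*Proof:* See Appendix. ▲

## 4. Extension to Some Non-Separable Objectives

The non-separable version of the method of [Kao and Meyer (1979)] requires differentiability, and can stall without it. Because Algorithms 1 and 2 never leave $S$, they apply to a class of non-separable objectives with no such requirement. Consider

$$\min_{v\in K}\ \Phi(v)=\sum_{i=1}^n\phi_i(a_i^Tv). \tag{4.1}$$

Here the non-empty compact convex set $K\subseteq\mathbb R^d$ and the vectors $a_i$ are known. Each $\phi_i$ is an unknown continuous convex function on the interval $\{a_i^Tv:v\in K\}$. Examples are regression with known regressors but unknown responses and convex losses, and sums of unknown convex penalties on the differences of variables along the edges of a known graph.

**Corollary 4.1:** Exact values of $\Phi$ at points of $K$ suffice to find $v\in K$ with

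$$\Phi(v)-\min_K\Phi\le\varepsilon\,(\max_K\Phi-\min_K\Phi).$$

This can be done deterministically with $O(n^{5/4}\log^7(2n/\varepsilon))$ values, or with probability at least $1-\beta$ using $O(nd^{1/5}\log^6(2n/(\varepsilon\beta)))$ values.

*Proof:* The set $S=\{(a_1^Tv,\dots,a_n^Tv):v\in K\}$ is compact and convex, and has dimension at most $d$. If it is a single point there is nothing to prove. Otherwise apply Theorem 3.1 or 3.2 to $\sum_i\phi_i(x_i)$ on $S$. An evaluation at $x\in S$ is obtained by evaluating $\Phi$ at any preimage of $x$ in $K$, and a preimage of the last iterate is returned. ▲

## 5. Comparison of Evaluation Counts

No numerical experiments are reported. The table compares worst-case counts when $1/\varepsilon$ and $1/\beta$ are polynomial in $n$. Logarithmic factors are omitted, and every method listed uses only values of the whole objective.

| Method | Objective | Type | Evaluations | Case $d=n/2$ |
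|---|---|---|---|---|
| [Protasov (1996)] | convex | deterministic | $d^2$ | $n^2$ |
| [Lee, Sidford, and Vempala (2018)] | convex | randomized | $d^2$ | $n^2$ |
| Algorithm 1 | separable convex | deterministic | $n^{5/4}$ | $n^{5/4}$ |
| Algorithm 2 | separable convex | randomized | $nd^{1/5}$ | $n^{6/5}$ |

For fixed $\kappa>0$, Algorithm 1 saves a power of $d$ when $n\le d^{8/5-\kappa}$, and Algorithm 2 does so when $n\le d^{9/5-\kappa}$. In these ranges the counts are below the lower bounds for general convex functions quoted in Section 2. Separability thus reduces the number of evaluations even when no term can be observed by itself.

The earlier bounds remain better when $d$ is small relative to $n$. Protasov's bound is also better for extremely small $\varepsilon$, since it is linear in $\log(1/\varepsilon)$.

A standard argument shows that a count linear in $d$ is unavoidable. Let $S$ be the unit ball of a $d$-dimensional subspace, and let $f(x)=\gamma^Tx$ with $\gamma$ uniform on the unit sphere of that subspace. Orthonormalize, in order, the $N$ points evaluated by a method and the point it returns. By rotational invariance, the coordinates of $\gamma$ in the resulting directions are distributed as the first coordinates of a uniform unit vector. The squared length of the projection of $\gamma$ on their span therefore has mean at most $(N+1)/d$. A $\tfrac14$-solution requires this length to be at least $\tfrac12$. By Markov's inequality, success with probability $\tfrac12$ requires $N+1\ge d/8$.

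When $d$ is proportional to $n$, the optimal exponent of $n$ for randomized methods consequently lies between $1$ and $6/5$.

## 6. Directions for Further Research

The main open question is whether $n$ times a power of $\log(2n/\varepsilon)$ evaluations always suffice. Only nearly $n$ rays are used above, and the excess comes entirely from treating each ray as a separate integration problem. Since the same $n$ functions appear on all the rays, information might be shared among them.

A second question concerns computation. Selecting the rays in Lemma 3.3 is a non-convex problem, which we solve by enumeration. It would be useful to obtain a subquadratic count by a method whose subproblems are linear programs when $S$ is polyhedral. It would also be useful to make the count linear in $\log(1/\varepsilon)$. For this one would have to avoid restarting the elimination from the whole of $S$ at every iteration.

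## Appendix

We first prove Lemma 3.3 and two auxiliary results. The convergence proofs then reduce to checking a single accuracy condition at each stage.

**Proof of Lemma 3.3:** Let $D\le M/2$ be the dimension of the restriction of $\mathcal L$ to $X$, and let $\psi(x)\in\mathbb R^D$ list the values at $x$ of a basis of that restriction. The vectors $\psi(x)$, $x\in X$, span $\mathbb R^D$. Choose $y^1,\dots,y^M\in X$ to maximize the determinant of

$$Q=\sum_m\psi(y^m)\psi(y^m)^T.$$

Then $Q$ is positive definite. Put

$$\alpha_m(x)=\psi(y^m)^TQ^{-1}\psi(x),\qquad\tau(x)=\psi(x)^TQ^{-1}\psi(x).$$

Direct calculation gives

$$\sum_m\alpha_m(x)\psi(y^m)=\psi(x),\qquad\sum_m\alpha_m(x)^2=\tau(x),\qquad\sum_m\tau(y^m)=D .$$

The first identity is the required representation. Replacing $y^m$ by $x$ multiplies $\det Q$ by $(1+\tau(x))(1-\tau(y^m))+\alpha_m(x)^2$, and this factor is at most 1. Summing over $m$ yields $(1+\tau(x))(M-D)+\tau(x)\le M$. Hence $\tau(x)\le D/(M-D+1)\le1$. ▲

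**Lemma A.1:** A trial set $X_0$ satisfies $\ln|X_0|\le dL$, and contains a point $x^\circ$ with $f(x^\circ)\le z^{**}+\eta V$.

*Proof:* By (3.1), $S-p\subseteq dB$. The sets $x+(\eta/2)B$, $x\in X_0$, are disjoint and lie in $p+(d+\eta/2)B$. Comparing volumes gives $|X_0|\le(1+2d/\eta)^d\le e^{dL}$.

Let $x^{**}$ be optimal. By maximality, $X_0$ contains a point of $(1-\eta)x^{**}+\eta p+\eta B$. This set lies in $(1-\eta)x^{**}+\eta S$, on which $f\le z^{**}+\eta V$ by convexity. ▲

Call stage $k$ of an iteration *regular* if $x^\circ\in X_k$ and

$$h_x(t)\le z^{**}+2H\qquad\text{for all }x\in X_k\text{ and }0\le t\le e^{-2kw}.$$

Since $h_x\ge z^{**}$ and $be^w=e^{-2kw}$, Lemma 3.4 applies to every ray of a regular stage. Call the stage *accurate* if

$$\Big|\sum_m\alpha_m(x)\,[Y_m-F(y^m)]\Big|\le H/32\qquad\text{for all }x\in X_k. \tag{A.1}$$

**Lemma A.2:** In either algorithm, suppose that $f(x^j)\le z^{**}+2^{-j}V$. Then stage 0 of iteration $j$ is regular. If a stage $k<j$ is regular and accurate, then stage $k+1$ is regular. If stage $j$ is regular and accurate, then $f(x^{j+1})\le z^{**}+2^{-j-1}V$.

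*Proof:* Stage 0 is regular because $\omega\le V$. Write $G=2^{-j}V$, so that $\eta V=G/16$, and $G\le H$ at every stage. By convexity, $f(c)\le z^{**}+17G/16$.

Consider a regular and accurate stage $k$. Take $\varphi$ from Lemma 3.2. Lemma 3.3 reproduces $\varphi$ exactly and gives $\sum_m|\alpha_m(x)|\le\sqrt M$. Therefore, for $x\in X_k$,

$$\Big|F(x)-\sum_m\alpha_m(x)F(y^m)\Big|\le(1+\sqrt M)\,n2^{-L}V\le41\,n^{3/2}L^{3/2}2^{-L}V\le\frac G{32}.$$

The last inequality uses $L^{3/2}\le2^{L/2}$ and $n^{3/2}2^{-L/2}\le2^{-j-15}$. Together with (A.1), this gives

$$|\hat F-F|\le H/16\qquad\text{on }X_k. \tag{A.2}$$

At every stage $s\ge e^{-(2j+2)w}=e^{-1/16}\ge15/16$. Thus

$$h_{x^\circ}(s)-z^{**}\le(1-s)\frac{17G}{16}+s\,\frac G{16}=(1-s)G+\frac G{16}\le\frac G8 .$$

By (A.2), $\hat F(x^\circ)\le z^{**}+3H/16$, while $\hat F\ge z^{**}-H/16$ on $X_k$. Hence $x^\circ\in X_{k+1}$. Moreover, every $x\in X_{k+1}$ satisfies

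$$F(x)\le\hat F(x^\circ)+\frac H4+\frac H{16}\le z^{**}+\frac H2. \tag{A.3}$$

Suppose that $k<j$, and let $x\in X_{k+1}$. By (A.3), there is a $t\ge e^{-(2k+2)w}$ in the range of $s$ with $h_x(t)\le z^{**}+H/2$. Also $h_x(0)=f(c)\le z^{**}+H$, because $G\le H/2$. Convexity gives $h_x\le z^{**}+H$ on $[0,e^{-(2k+2)w}]$. Since $H$ is halved at the next stage, that stage is regular.

Finally, suppose that $k=j$, so that $H=G$. By Jensen's inequality and (A.3), the point tested in step (d) has value $h_x(\mathbb Es)\le F(x)\le z^{**}+G/2$. ▲

**Convergence Proof for Algorithm 1:** Every grid point lies in $[0,be^w]\subseteq[0,1]$. All evaluated points and all iterates therefore belong to $S$. The descent property is enforced by step (d).

At a regular stage, Lemma 3.4 bounds the left side of (A.1) by

$$\sqrt M\cdot\frac{8LH}{q^2}\le\frac H{32}.$$

Every regular stage is therefore accurate. Since $f(x^0)\le z^{**}+V$, Lemma A.2 and induction give $f(x^j)\le z^{**}+2^{-j}V$ for all $j$. This proves (3.4). Accumulation points are optimal because $S$ is closed and $f$ is continuous.

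A stage makes $M(q+2)=O(n^{5/4}L^{17/4})$ evaluations, in one batch. By (3.4), $x^J$ is an $\varepsilon$-solution for $J=\lceil\log_2(4n^2/\varepsilon)\rceil$. The first $J$ iterations contain $O(J^2)$ stages, in each of which $L=O(J)$. The initialization and step (d) add at most $6n+1+J$ evaluations in $J+1$ batches. The total is $O(n^{5/4}J^{25/4})$ evaluations in $O(J^2)$ batches, which is within the stated bounds. ▲

**Convergence Proof for Algorithm 2:** Feasibility and descent hold as before. Condition on the history preceding a stage of iteration $j$, and suppose that the stage is regular. The set $X_k$, the rays, the coefficients, and the numbers $N_r$ are then fixed.

By Lemma 3.4, on each ray

$$\sum_rN_r\le q+\frac{q^2}H\sum_r\delta_r\le5q .$$

Formula (3.5) is therefore used, and $\mathbb EY_m=F(y^m)$. The random part of $Y_m$ is a sum of at most $5q$ independent terms. Each term ranges over an interval of length at most $\pi_r\delta_r/N_r\le2LH/q^3$.

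Fix $x\in X_k$. The sum in (A.1) has mean zero and consists of independent terms. Since $\sum_m\alpha_m(x)^2\le1$, the squared lengths of their ranges add up to at most $20L^2H^2/q^5$. Hoeffding's inequality states that such a sum, with squared range lengths adding up to $R$, exceeds $t$ in absolute value with probability at most $2e^{-2t^2/R}$. Take $t=H/32$ and sum over $X_k$, using Lemma A.1. The stage fails to be accurate with conditional probability at most

$$2\exp\Big(dL-\frac{q^5}{10240L^2}\Big)\le2\beta e^{-L}\le\frac{\beta}{2^{j+1}(j+1)} .$$

By Lemma A.2, a stage is regular whenever all earlier stages, including those of earlier iterations, have been accurate. Iteration $j$ has $j+1$ stages. The probability that there is a first inaccurate stage is thus at most $\sum_{j\ge0}\beta2^{-j-1}=\beta$. Outside this event, Lemma A.2 gives (3.4) for all $j$, and all accumulation points are optimal.

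With $J$ as above, let $\Lambda=J+\ln(1/\beta)$. In the first $J$ iterations, $M=O(n\Lambda^3)$ and $q=O(d^{1/5}\Lambda^{3/5})$. Whatever the random outcomes, a stage makes at most $M(6q+2)$ evaluations, in at most two batches. The total is $O(nd^{1/5}\Lambda^{28/5})$ evaluations in $O(J^2)$ batches, which is within the stated bounds. ▲

## References

1. Bhaskara, A., Mahabadi, S., and Vakilian, A., "Tight Bounds for Volumetric Spanners and Applications", Advances in Neural Information Processing Systems, 36, 2023.

2. Bonnesen, T. and Fenchel, W., *Theorie der konvexen Körper*, Springer, Berlin, 1934.

3. Bubeck, S., Lee, Y. T., and Eldan, R., "Kernel-Based Methods for Bandit Convex Optimization", ACM Symposium on Theory of Computing, 2017.

4. Chubanov, S., "A Polynomial-Time Descent Method for Separable Convex Optimization Problems with Linear Constraints", SIAM J. Optim., 26, 2016.

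5. Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G., "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity", arXiv:2208.03811, 2022.

6. Hazan, E. and Karnin, Z., "Volumetric Spanners: An Efficient Exploration Basis for Learning", J. Machine Learning Research, 17, 2016.

7. Hochbaum, D. S. and Shanthikumar, J. G., "Convex Separable Optimization Is Not Much Harder than Linear Optimization", J. ACM, 37, pp. 843–862, 1990.

8. Kao, C. Y. and Meyer, R. R., "Secant Approximation Methods for Convex Optimization", Computer Sciences Technical Report #352, University of Wisconsin–Madison, 1979.

9. Kerger, P., "Closing the Oracle-Complexity Gap in Derivative-Free Convex Optimization: A Near-Quadratic Lower Bound from Exact Function Values", arXiv:2607.13335, 2026.

10. Lattimore, T., Szepesvári, C., and Weisz, G., "Learning with Good Feature Representations in Bandits and in RL with a Generative Model", International Conference on Machine Learning, 2020.

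11. Lee, Y. T., Sidford, A., and Vempala, S. S., "Efficient Convex Optimization with Membership Oracles", Conference on Learning Theory, 2018.

12. Meyer, R. R., "Two-Segment Separable Programming", Management Science, 25, pp. 385–395, 1979.

13. Novak, E. and Petras, K., "Optimal Stochastic Quadrature Formulas for Convex Functions", BIT, 34, 1994.

14. Protasov, V. Yu., "Algorithms for Approximate Calculation of the Minimum of a Convex Function from Its Values", Mathematical Notes, 59, pp. 69–74, 1996.

15. Shamir, O., "An Optimal Algorithm for Bandit and Zero-Order Convex Optimization with Two-Point Feedback", J. Machine Learning Research, 18, 2017.

16. Zhang, H., Zhang, C., Qi, Z., and Lin, Z., "Near-Optimal Lower Bounds for Randomized Algorithms in Exact Value Zeroth-Order Convex Optimization", arXiv:2607.16558, 2026.
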